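# Understanding Gaussian Noise Injection on Separated Classes: Worst-Case Bayes Error and Noise Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise to the inputs turns a separable classification problem into a non-separable one. In their study of square loss classifiers, Hu, Wang, Wang and Li state that the new problem always satisfies Tsybakov's noise condition with exponent one, because two point masses are the worst pair of classes with a given margin. We show that both assertions fail, and we determine what holds instead. Let $\rho$ be half the distance between the classes, in units of the noise level. In every fixed dimension $d\ge2$, the largest possible Bayes error is asymptotic to $K_d\,\rho^{(d-3)/2}e^{-\rho^2/2}$ with an explicit $K_d$, and a point surrounded by a sphere attains it. The same configuration asymptotically maximizes the probability of the ambiguous region $|2\eta-1|<t$, down to exponentially small $t$. As $t\to0$, the worst-case probability becomes $\exp(-\Theta((\rho\log\frac1t)^{2/3}))$, with constant $3/2$ on the line. Hence a margin alone guarantees no positive noise exponent. For bounded supports, we find the best exponent exactly on the line and up to a dimension-dependent factor in general. On the line, square loss with noise injection attains the resulting minimax excess risk.

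## 1 Introduction

The statistical theory of classification has two standard models. In the separable model, labels are deterministic and the classes lie at distance at least $2\gamma$. In the non-separable model, labels are random, and Tsybakov's noise condition limits how often the conditional probability is near $1/2$ [16, 1]. Gaussian noise injection, a common form of data augmentation [9] and the basis of randomized smoothing [5], carries the first model into the second.

Hu et al. [10, Section 3.3] use this transition to unify their results on overparametrized networks trained with square loss. Let $Z$ be the input perturbed by $N(0,\upsilon^2I_d)$ noise, and let $\tilde\eta_\upsilon$ be the conditional probability given $Z$. Their lemma on Tsybakov's condition under Gaussian noise states that, whatever the shapes of the classes,
$$
\mathbb P\big(|2\tilde\eta_\upsilon(Z)-1|<t\big)\le \frac{C\upsilon^2}{\gamma}\exp\Big(-\frac{\gamma^2}{2\upsilon^2}\Big)\,t,\qquad 0<t<T. \tag{1}
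$$
As in their proof, the probability refers to the noisy input. They compute the case of two point masses and argue that every other configuration is better separated.

That reduction is not valid. This leaves an extremal problem: *how ambiguous can Gaussian noise make two classes with a given margin?* We have two reasons to study it.

**Guarantees from a margin alone** The noise condition is usually assumed. A bound such as (1) would derive it from geometry, so its optimal form tells us how far this route to fast rates can go.

**Hardest testing problems** The Bayes error of the noisy problem is the error of testing between two separated sets of Gaussian means. Maximizing it identifies the hardest such test.

Writing $\rho=\gamma/\upsilon$, our contributions are as follows.

- <u>Hardest configuration</u>: For $d\ge2$ and $\rho\to\infty$, a point against a sphere maximizes the Bayes error up to a factor $1+o(1)$. It also maximizes the left side of (1) for $t\ge e^{-b\rho^2}$, $b<1/2$. Both exceed their two-point values by a factor of order $\rho^{(d-1)/2}$. No regularity of the classes is assumed.
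- <u>Noise condition at every level</u>: On the line, the worst case of the left side of (1) is $\max_{k\ge1}t^{1/k}e^{-k^2\rho^2/2}$, up to lower-order terms in the exponent. Bound (1) retains only the term $k=1$. In higher dimensions the same law holds up to a constant factor in the exponent.
- <u>Excess risk</u>: For supports in $[-D,D]$, the best noise exponent is $1/k$ with $k=\lfloor D/\gamma\rfloor$, and the minimax excess risk is of order $n^{-(k+1)/(2k)}$. Square loss attains it. The lower bounds hold in every dimension.

For convex hypotheses, a closest pair of points is indeed least favorable; see Guigues et al. [8]. For general classes, the best bounds known to us are elementary. Two points give a Bayes error of order $\rho^{-1}e^{-\rho^2/2}$, and predicting the nearest class gives an upper bound of order $\rho^{d-2}e^{-\rho^2/2}$. We show that neither is tight and identify the leading constant. Testing a point against a sphere is the classical signal detection problem [11]. That literature, including the work of Blanchard et al. [2] on convex null hypotheses, mainly concerns separation rates for prescribed families of hypotheses. Brosse and Dalalyan [3] give small-noise expansions for a fixed measure with regular support. Our upper bound has to cover irregular measures that vary with the noise level.

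Gaussian mixtures with different mixing measures can be very close [18, 19], and Jung and Gao [13] compare total variation and Hellinger distances between mixtures. Our chain example uses the moment-matching idea of this literature, but after an exponential tilt, so that two mixtures agree to high order at one point while remaining far apart globally. Loustau and Marteau [15] study classification from noisy inputs with the noise condition as an assumption. We are not aware of earlier work that determines the condition implied by a margin.

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Preliminaries

**Notation** We write $|x|$ for the Euclidean norm, $B(x,u)$ and $S(x,u)$ for balls and spheres, $\mathrm{vol}$ for Lebesgue measure, and $\|\mu\|$ for the total mass of a measure. The standard normal density is $\phi$, and $\omega=2\pi^{d/2}/\Gamma(d/2)$ is the area of $\mathbb S^{d-1}$. The relation $a\sim b$ means $a/b\to1$, and $\lesssim$, $\asymp$ hide constant factors. Positive constants $c,C$ may change from line to line and depend only on $d$ unless stated otherwise.

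**Classification problem settings** Let $(X,Y)\sim P$ on $\mathbb R^d\times\{-1,1\}$, and put
$$\alpha=P(X\in\cdot\,,Y=1),\qquad \beta=P(X\in\cdot\,,Y=-1).$$
The class $\mathcal P_d(\gamma)$ consists of all $P$ for which $\alpha$ and $\beta$ have compact supports at distance at least $2\gamma$. One of the two measures may vanish. In the subclass $\mathcal P_d(\gamma,D)$, both supports lie in the closed ball $B(0,D)$.

**Noise injection setup** Let $Z=X+\upsilon\xi$, with $\xi\sim N(0,I_d)$ independent of $(X,Y)$. Let $p$ and $q$ be the densities of $\alpha$ and $\beta$ after convolution with the noise. The population minimizer of square loss is
$$F=2\tilde\eta_\upsilon-1=\frac{p-q}{p+q}.$$
The risk of $f$ is $L(f)=\mathbb P(\mathrm{sign}f(Z)\ne Y)$, with $\mathrm{sign}\,0=1$. We study
$$L^*(P)=L(F)=\int\min(p,q),\qquad M(P,t)=\mathbb P(|F(Z)|<t).$$

**Definition 2.1** (Noise exponent). The noisy problem has Tsybakov exponent $\kappa$ if $M(P,t)=O(t^\kappa)$ as $t\to0$.

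By scaling, the worst cases depend on $\gamma$ and $\upsilon$ only through $\rho=\gamma/\upsilon$. We denote them by
$$L_d^*(\rho)=\sup_{P\in\mathcal P_d(\gamma)}L^*(P),\qquad M_d(\rho,t)=\sup_{P\in\mathcal P_d(\gamma)}M(P,t).$$

## 3 Theoretical Results

We first let the noise vanish, then allow arbitrarily small $t$, and finally turn to learning.

### 3.1 Hardest configuration

Define
$$\Psi_d(\rho)=K_d\,\rho^{(d-3)/2}e^{-\rho^2/2},\qquad K_d=\big(2^{d-1}\sqrt\pi\,\Gamma(d/2)\big)^{-1/2}.$$

**Theorem 3.1** (Point against sphere). *Fix $d\ge2$, $0<b<1/2$ and $0<t_0<1$. As $\rho\to\infty$,*
$$L^*_d(\rho)\sim\Psi_d(\rho),\qquad M_d(\rho,t)\sim\frac{2t}{\sqrt{1-t^2}}\,\Psi_d(\rho),$$
*the latter uniformly over $e^{-b\rho^2}\le t\le t_0$. Both asymptotics are attained when $\alpha=\frac12\delta_0$ and $\beta$ is half the uniform distribution on $S(0,2\gamma)$.*

In this range of $t$, the linear dependence and the exponential factor in (1) are correct, but the prefactor is not. For $d\ge4$ the true prefactor grows as the noise vanishes. Since $M_d$ increases with $t$, a valid replacement for (1) is
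$$M_d(\rho,t)\lesssim\Psi_d(\rho)\max\{t,e^{-b\rho^2}\}\qquad\text{for large }\rho\text{ and all }t\le t_0.$$

**Remark 3.2** (Technical challenge). The upper bound must exclude every arrangement in which many points of one class are almost at distance $2\gamma$ from many points of the other. We show that, in the limit, such pairs matter only if their midpoints fill a set of positive $(d-1)$-dimensional measure. This forces one endpoint to be an atom. The competing arrangements are pairs of spheres in orthogonal subspaces, known from Lenz's construction for the unit distance problem [6]. Their midpoints have dimension at most $d-2$.

### 3.2 Noise condition at every level

For smaller $t$, a different example takes over. Let $d=1$, $\upsilon=1$ and $k\ge1$. Define $P_k$ by placing at
$$x_j=(2j-k)\rho,\qquad j=0,\dots,k,$$
the label $(-1)^{k-j}$ and the mass $S_k^{-1}\binom kje^{x_j^2/2}$. The normalizing constant satisfies $S_k\le2^ke^{k^2\rho^2/2}$. Since $\phi(z-x)e^{x^2/2}=\phi(z)e^{zx}$, the binomial theorem gives
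$$p+q=S_k^{-1}\phi(z)(2\cosh\rho z)^k,\qquad F(z)=\tanh^k(\rho z). \tag{2}$$
Thus three points already violate (1). A zero of order $k$ costs a factor of about $e^{-k^2\rho^2/2}$ in probability, which suggests the exponent
$$J=J(\rho,t)=\min_{k\in\{1,2,\dots\}}\Big\{\frac{k^2\rho^2}{2}+\frac1k\log\frac1t\Big\}\ \asymp\ \rho^2+\Big(\rho\log\frac1t\Big)^{2/3}.$$

**Theorem 3.3** (Worst-case noise condition). *Let $\rho\ge1$ and $0<t\le1/4$. Then*
$$\frac{e^{-J}}{3\rho}\le M_1(\rho,t)\le e^{-J+C\sqrt J},$$
*and for every $d$,*
$$\frac{e^{-J}}{3\rho}\le M_d(\rho,t)\le C_d\,e^{-c_dJ}.$$
*In particular, for fixed $\rho\geq 1$ and $t\to0$, $\ -\log M_1(\rho,t)\sim\frac32\big(\rho\log\frac1t\big)^{2/3}$.*

The minimum in $J$ is attained at $k=1$ exactly when $t\ge e^{-3\rho^2}$. Below that level, longer and longer chains dominate. A margin therefore makes the ambiguous region uniformly small, but at a rate slower than every power of $t$.

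Hu et al. work with data on the unit sphere and bounded densities. These restrictions do not restore (1), even if its constants may depend on $P$ and $\upsilon$.

**Proposition 3.4** (Data on the sphere). *Let $d\ge2$ and $k\ge3$. There is $P\in\mathcal P_d(1/k)$, with $X$ uniform on a union of caps of $\mathbb S^{d-1}$, such that for every $\upsilon>0$,*
$$\liminf_{t\to0}\ t^{-2/k}M(P,t)>0 .$$

**Remark 3.5** (Scope). In [10], bound (1) is used to derive an exponential convergence rate. Our examples invalidate that derivation, but we do not claim that its conclusion is false. The direct analysis of the separable case in [10] does not use (1).

### 3.3 Excess risk

Suppose we observe $n$ independent clean pairs $(x_i,y_i)\sim P$ and are tested on noisy inputs. Let
$$\mathcal R_n=\inf_{\hat f}\ \sup_{P\in\mathcal P_d(\gamma,D)}\big\{\mathbb EL(\hat f)-L^*(P)\big\},$$
where the infimum is over all learning rules. The square loss with injected noise, $\sum_i\mathbb E_\xi(f(x_i+\upsilon\xi)-y_i)^2$, is minimized over all functions by the kernel regression estimate
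$$\hat f_{\rm sq}(z)=\frac{\sum_iy_i\,\phi((z-x_i)/\upsilon)}{\sum_i\phi((z-x_i)/\upsilon)}.$$

**Theorem 3.6** (Bounded supports). *Fix $\upsilon>0$ and $D\ge\gamma>0$, and let $k=\lfloor D/\gamma\rfloor$. Put $\kappa=1/k$ if $d=1$, and $\kappa=c_d/k$ with a suitable $c_d>0$ if $d\ge2$. For $0<t\le1$ and $n\ge1$,*
$$t^{1/k}\lesssim\sup_{P\in\mathcal P_d(\gamma,D)}M(P,t)\lesssim t^{\kappa},\qquad n^{-\frac{k+1}{2k}}\lesssim\mathcal R_n\lesssim n^{-\frac{1+\kappa}2},$$
*with constants depending on $d,\gamma,\upsilon,D$. The upper bound on $\mathcal R_n$ is achieved by $\hat f_{\rm sq}$.*

On the line the bounds match. The exponent one claimed in (1), and the corresponding rate $1/n$, hold there exactly when $D<2\gamma$. As $D/\gamma$ grows, the rate approaches $n^{-1/2}$ in every dimension, at every fixed noise level. The lower bound applies to networks of any width trained with any loss.

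## 4 Conclusions

Two point masses are not the worst case for Gaussian noise injection. A point inside a sphere asymptotically maximizes the Bayes error, and alternating chains limit the noise exponent and the learning rate. Theorem 3.1 is sharp, including its constant, in every fixed dimension $d\ge2$. Theorems 3.3 and 3.6 have sharp exponents on the line, while for $d\ge2$ they leave a dimension-dependent factor in the exponent. Whether the constant $3/2$ persists in higher dimensions remains open.

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[2] G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.

[3] N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.

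[4] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.

[5] J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[6] P. Erdős. On sets of distances of $n$ points in Euclidean space. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 1960.

[7] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[8] V. Guigues, A. Juditsky and A. Nemirovski. Hypothesis testing via Euclidean separation. arXiv:1705.07196.

[9] L. Holmström and P. Koistinen. Using additive noise in back-propagation training. *IEEE Trans. Neural Networks* 3, 1992.

[10] T. Hu, J. Wang, W. Wang and Z. Li. Understanding square loss in training overparametrized neural network classifiers. arXiv:2112.03657, 2021.

[11] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

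[12] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 2009.

[13] J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

[14] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. Amer. Math. Soc., 1980.

[15] S. Loustau and C. Marteau. Noisy classification with boundary assumptions. arXiv:1307.3369.

[16] E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Ann. Statist.* 27, 1999.

[17] F. Nazarov, M. Sodin and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.* 133, 2003.

[18] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

[19] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

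## A Posterior Geometry and Localization

Except in Section B.3, we rescale so that $\upsilon=1$ and $\gamma=\rho$. All lemmas are proved in Appendix C.

For a compactly supported measure $\mu$ with $0<\|\mu\|\le1$, define a soft distance $r_\mu(z)\ge0$ and a posterior probability measure $\mu_z$ by
$$e^{-r_\mu(z)^2/2}=\int e^{-|x-z|^2/2}\,d\mu(x),\qquad d\mu_z(x)=e^{(r_\mu(z)^2-|x-z|^2)/2}\,d\mu(x).$$
The next lemma is a version of a standard bound in empirical Bayes theory [12].

**Lemma A.1.** *The function $r_\mu$ is 1-Lipschitz and is at least the distance to the support of $\mu$. Moreover,*
$$\int e^{|x-z|^2/2}\,d\mu_z\le e^{r_\mu(z)^2/2},\qquad\int|x-z|^2\,d\mu_z\le r_\mu(z)^2 .$$

If a function satisfies $r(z)\ge|z|-D$, then splitting the integral at $|z|=D+\lambda$ gives
$$\int_{\{r>\lambda\}}e^{-r^2/2}\,dz\le C(D+\lambda)^de^{-\lambda^2/2},\qquad\lambda\ge1. \tag{A.1}$$

If $\alpha$ or $\beta$ vanishes, then $|F|\equiv1$ and the upper bounds on $L^*$ and $M$ are trivial. Otherwise put
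$$s=\sqrt{(r_\alpha^2+r_\beta^2)/2},\qquad\ell=\log(p/q).$$
Then $\sqrt{pq}=(2\pi)^{-d/2}e^{-s^2/2}$ and $F=\tanh(\ell/2)$.

**Lemma A.2.** *Let $P\in\mathcal P_d(\rho)$.*

*(i) The function $s$ is 1-Lipschitz, and $s\ge\rho$, $\ |\nabla\ell|^2\ge8\rho^2-4s^2$, $\ \|\nabla^2\ell\|_{\rm op}\le2s^2$.*

*(ii) There are absolute constants $\epsilon_0,C>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $s(z_0)\le(1+\epsilon)\rho$, then some unit vector $v$ satisfies $\partial_v\ell\ge2\rho/(1+C\sqrt\epsilon)$ throughout $B(z_0,\epsilon\rho)$.*

Let $L_d^*(\rho;D)$ and $M_d(\rho,t;D)$ denote the suprema over $\mathcal P_d(\rho,D)$.

**Lemma A.3** (Localization). *Let $u>0$, $N\ge1$, $\delta,t\in(0,1)$ and $D=\sqrt d\,(N+1)u$. Then*
$$L_d^*(\rho)\le(1+1/N)^dL_d^*(\rho;D)+2de^{-u^2/2},$$
$$M_d(\rho,t)\le(1+1/N)^dM_d(\rho,(1+2\delta)t;D)+\frac{2de^{-u^2/2}}{\delta t}.$$

## B Proofs of Main Results

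### B.1 Proof of Theorem 3.1

Write $m=d-1$, and note that $K_d=(2\pi)^{-d/2}\pi^{m/4}\sqrt\omega$. For finite measures $\mu,\nu$ on $\mathbb R^d$, let $\mathrm{mid}(\mu,\nu)$ be the image under $(x,y)\mapsto(x+y)/2$ of the restriction of $\mu\otimes\nu$ to $\{|x-y|=2\}$. We need one geometric lemma.

**Lemma B.1.** *If $\mu$ and $\nu$ have no atoms, then $\mathrm{mid}(\mu,\nu)$ is concentrated on a set of $m$-dimensional Hausdorff measure zero.*

For $h\ge0$ on $\mathbb R$, define $I(P,h)=\int\sqrt{pq}\;h(\ell)\,dz$. Then $L^*(P)=I(P,h_*)$ and $M(P,t)=I(P,h_t)$, where
$$h_*(u)=e^{-|u|/2},\qquad h_t(u)=2\cosh(u/2)\,\mathbb I\{|\tanh(u/2)|<t\}.$$
These functions satisfy
$$\|h_*\|_1=4,\qquad\|h_t\|_1=\frac{8t}{\sqrt{1-t^2}},\qquad\|h_t\|_\infty=\frac{\|h_t\|_1}{4t}. \tag{B.1}$$

**Lower bound.** Consider the point and the sphere. Let $\Theta$ be uniform on $\mathbb S^{d-1}$ and $E(\lambda)=\mathbb Ee^{-\lambda(1-\Theta_1)}$. Laplace's method gives $E(\lambda)\sim\omega^{-1}(2\pi/\lambda)^{m/2}$ and $E'(\lambda)/E(\lambda)\to0$ as $\lambda\to\infty$. At $|z|=r$,
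$$p=\tfrac12(2\pi)^{-d/2}e^{-r^2/2},\qquad q=\tfrac12(2\pi)^{-d/2}e^{-(2\rho-r)^2/2}E(2\rho r),$$
so $\ell=2\rho(\rho-r)-\log E(2\rho r)$. Uniformly for $|r-\rho|\le\rho^{-1/2}$,
$$\frac{d\ell}{dr}\sim-2\rho,\qquad\omega r^m\sqrt{pq}\sim\frac\rho2\Psi_d(\rho).$$
For large $\rho$, the values of $\ell$ on this interval cover $[-\sqrt\rho,\sqrt\rho]$. Changing variables from $r$ to $\ell$ gives, uniformly in $h$,
$$I(P,h)\ge\big(\tfrac14-o(1)\big)\Psi_d(\rho)\int_{-\sqrt\rho}^{\sqrt\rho}h .$$
With (B.1), this proves both lower bounds.

**Upper bound.** Fix $T<\infty$. We claim that along every sequence with $\rho\to\infty$, $P\in\mathcal P_d(\rho,T\rho)$, $\|h\|_1=1$ and $\|h\|_\infty\le e^{b\rho^2}$,
$$\limsup\ I(P,h)/\Psi_d(\rho)\le\tfrac14. \tag{B.2}$$
The theorem follows from this claim. Apply Lemma A.3 with $u=2\rho$, fixed $N$, and fixed $\delta$ such that $(1+2\delta)t_0<1$. Its two error terms are $o(\Psi_d)$ and $o(t\Psi_d)$, because $t^2\ge e^{-\rho^2}$. Apply (B.2) to the normalized functions $h_*$ and $h_{(1+2\delta)t}$, and then let $N\to\infty$ and $\delta\to0$.

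We prove (B.2) in four steps, along a subsequence that realizes the upper limit. Constants may depend on $T$ and $b$.

*Step 1: only points with $s\approx\rho$ contribute.* Fix $\epsilon>0$ and $\theta\in(1+2b,2)$. Since $s\ge|z|-T\rho$, (A.1) shows that $\{s^2>\theta\rho^2\}$ contributes at most $C\rho^de^{(b-\theta/2)\rho^2}=o(\Psi_d)$ to $I(P,h)$.

Cover $\{(1+\epsilon)^2\rho^2<s^2\le\theta\rho^2\}$ by $O(\rho^{2d})$ balls of radius $\sqrt{2-\theta}/(8\rho)$ centered in this set. By Lemma A.2(i), $|\nabla\ell|\ge2\rho\sqrt{2-\theta}$ at each center and $\|\nabla^2\ell\|_{\rm op}\le8\rho^2$ on each ball. So on each ball some directional derivative of $\ell$ is at least $\rho\sqrt{2-\theta}\ge1$. Integrating along that direction gives $\int_{\rm ball}h(\ell)\le C$. The contribution of this set is therefore at most $C\rho^{2d}e^{-(1+\epsilon)^2\rho^2/2}=o(\Psi_d)$.

By a diagonal argument, there are $\epsilon_\rho\to0$ such that the complement of $G=\{s\le(1+\epsilon_\rho)\rho\}$ contributes $o(\Psi_d)$. Define
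$$d\Sigma=2\rho\,h(\ell)\,\mathbb I_G\,dz,\qquad W=e^{\rho^2-s^2}.$$
The contribution of $G$ equals $(2\pi)^{-d/2}e^{-\rho^2/2}(2\rho)^{-1}\int\sqrt W\,d\Sigma$. It remains to show that
$$\limsup\ \rho^{-m/2}\pi^{-m/4}\int\sqrt W\,d\Sigma\le\tfrac12\sqrt\omega. \tag{B.3}$$

*Step 2: $\Sigma$ is dominated by area.* Let $B$ be a ball of radius $u\rho$, with $u\le\epsilon_0/2$, that meets $G$. Then $B\subset B(z_0,\epsilon\rho)$ for some $z_0\in G$, where $\epsilon=\max(2u,\epsilon_\rho)$. By Lemma A.2(ii), the integral of $2\rho\,h(\ell)$ over any chord of $B$ parallel to $v$ is at most $1+C\sqrt\epsilon$. Hence the projection of $\Sigma|_B$ onto $v^\perp$ has density at most $1+C\sqrt\epsilon$. With $V_m$ the volume of the unit ball of $\mathbb R^m$,
$$\Sigma(B)\le(1+C\sqrt\epsilon)\,V_m(u\rho)^m. \tag{B.4}$$
Since $G\subset B(0,(T+2)\rho)$, it follows that $\|\Sigma\|\le C\rho^m$. The same projection with $u=\rho^{-1/2}$ gives, uniformly in $a\in\mathbb R^d$,
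$$\int_{|z-a|\le\sqrt\rho}e^{-|z-a|^2}d\Sigma\le(1+o(1))\pi^{m/2},\qquad\int_{|z-a|>\sqrt\rho}e^{-|z-a|^2}d\Sigma\le C\rho^me^{-\rho}. \tag{B.5}$$

*Step 3: passage to the limit.* Let $\sigma_\rho,\tau_\rho,\alpha_\rho,\beta_\rho$ be the images under $z\mapsto z/\rho$ of
$$\rho^{-m}\Sigma,\qquad\pi^{-m/2}W\Sigma,\qquad\alpha,\qquad\beta.$$
They are all supported in $B(0,T+2)$. The parallelogram identity gives
$$W(z)=\iint e^{\rho^2-|x-y|^2/4}\,e^{-|z-(x+y)/2|^2}\,d\alpha(x)\,d\beta(y),$$
and the first factor is at most one. By (B.5), every continuous $g\ge0$ satisfies
$$\int g\,d\tau_\rho\le\iint e^{-\rho^2\left||x-y|^2/4-1\right|}\,g\Big(\frac{x+y}2\Big)\,d\alpha_\rho(x)\,d\beta_\rho(y)+o(1). \tag{B.6}$$
In particular, all four families have bounded mass. Pass to weak limits $\sigma,\tau,\bar\alpha,\bar\beta$, so that $\|\bar\alpha\|+\|\bar\beta\|=1$. In (B.6), replace $\rho^2$ by a fixed number, take the limit, and then let that number tend to infinity. This yields $\tau\le\mathrm{mid}(\bar\alpha,\bar\beta)$.

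By (B.4), every small open ball of radius $u$ has $\sigma$-measure at most $(1+C\sqrt u)V_mu^m$. So $\sigma$ is dominated by the $m$-dimensional spherical Hausdorff measure, which equals area on smooth hypersurfaces [7, 3.2.26]. Consequently $\sigma(S(x,1))\le\omega$ for every $x$, and $\sigma$ vanishes on sets of $m$-dimensional Hausdorff measure zero.

Let $A(\sigma,\tau)=\int\sqrt{d\sigma\,d\tau}$ be the Hellinger affinity. It is the infimum of $\frac12(\int g\,d\sigma+\int g^{-1}d\tau)$ over positive continuous $g$, so it is upper semicontinuous under weak convergence on a compact set. The quantity in (B.3) is $A(\sigma_\rho,\tau_\rho)$. Its upper limit is therefore at most $A(\sigma,\mathrm{mid}(\bar\alpha,\bar\beta))$.

*Step 4: the limiting problem.* The map $A(\sigma,\cdot)$ is countably subadditive and vanishes on measures singular to $\sigma$. Split $\bar\alpha=\alpha'+\alpha''$ and $\bar\beta=\beta'+\beta''$ into atomic and atomless parts. The measure $\mathrm{mid}(\alpha'',\beta'')$ is singular to $\sigma$ by Lemma B.1. So is $\mathrm{mid}(\alpha',\beta')$, because it lives on a countable set and $m\ge1$.

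Write $\alpha'=\sum_ia_i\delta_{x_i}$ with distinct $x_i$. Let $O$ be the union of the sets $S(x_i,2)\cap S(x_j,2)$, $i\ne j$. These have dimension at most $d-2$, so $\mathrm{mid}(\alpha',\beta''|_O)$ is singular to $\sigma$. Put $b_i=\beta''(S(x_i,2)\setminus O)$, so that $\sum_ib_i\le\|\beta''\|$. The remaining pairs with endpoint $x_i$ give a measure of mass $a_ib_i$ on $S(x_i,1)$. Two applications of Cauchy–Schwarz give
$$A(\sigma,\mathrm{mid}(\alpha',\beta''))\le\sum_i\sqrt{\omega a_ib_i}\le\sqrt{\omega\|\alpha'\|\|\beta''\|}\le\tfrac12\sqrt\omega\,(\|\alpha'\|+\|\beta''\|).$$
Adding the symmetric bound for $(\alpha'',\beta')$ proves (B.3). ∎

### B.2 Proof of Theorem 3.3

We use two sublevel estimates. The first adapts the argument behind van der Corput's lemma (cf. [4]). The second turns separation of the labels into the hypothesis of a Remez-type inequality for analytic functions (cf. [17]).

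**Lemma B.2.** *Let $k\ge1$ and $\lambda_1,\dots,\lambda_k\in[-R,R]$. Suppose a smooth real function $H$ satisfies $|\prod_j(\partial-\lambda_j)H|\ge A>0$ on $[-1/R,1/R]$. Then for all $\tau>0$,*
$$\mathrm{vol}\{|w|\le1/R:\ |H(w)|\le\tau\}\le2e^2k^2(\tau/A)^{1/k}.$$

**Lemma B.3.** *There is $a_d\ge1$ with the following property. Let $(U,Y)$ have law in $\mathcal P_d(1)$, and suppose $\mathbb Ee^{a_d|U|}\le e^N$ with $N\ge1$. Then $H(w)=\mathbb E[Ye^{\langle w,U\rangle}]$ satisfies, for all $\tau>0$,*
$$\mathrm{vol}\{|w|\le1:\ |H(w)|\le\tau\}\le C\tau^{c/N}.$$

**Lower bound.** By (2), under $P_k$ we have $p+q\ge e^{-k^2\rho^2/2}\phi$, and $|F|<t$ on $|z|<t^{1/k}/\rho\le1$. Hence
$$M(P_k,t)\ge2\phi(1)\,\rho^{-1}t^{1/k}e^{-k^2\rho^2/2}.$$
Optimize over $k$ and use $2\phi(1)>1/3$. Placing $P_k$ on a coordinate axis of $\mathbb R^d$ leaves $M(P_k,t)$ unchanged.

**Reduction for the upper bounds.** We have $1\le\rho\le\sqrt{2J}$ and $\log(1/t)\le J^{3/2}$. Apply Lemma A.3 with $N=1$, $\delta=1/2$ and $u^2=2J+2\log(1/t)$. The error term is $4de^{-J}$. It thus suffices to bound $M(P,2t)$ for $P\in\mathcal P_d(\rho,CJ)$.

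Let $r=r_{\alpha+\beta}$, so that $p+q=(2\pi)^{-d/2}e^{-r^2/2}$. By (A.1), the set $\{r>\sqrt{2J}\}$ has probability at most $CJ^de^{-J}$. It remains to treat
$$E=\{r\le\sqrt{2J}\}\subset B(0,CJ).$$
Where $|F|<2t\le1/2$, we have $p+q=2\sqrt{pq}/\sqrt{1-F^2}\le3\sqrt{pq}$. Since $s\ge\rho$, it follows that
$$p+q\le Ce^{-\max(r,\rho)^2/2}\quad\text{on }\{|F|<2t\}. \tag{B.7}$$
Writing $\mathbb E_z$ for expectation given $Z=z$, we also have
$$F(z+w)=\frac{\mathbb E_z[Ye^{\langle w,X-z\rangle}]}{\mathbb E_z[e^{\langle w,X-z\rangle}]}. \tag{B.8}$$

**Case 1: $d=1$.** Fix $z\in E$, and put
$$U=X-z,\qquad\bar r=\max(r(z),\rho),\qquad R=\bar r+16/\rho,\qquad K=\lfloor R/\rho\rfloor\ge1.$$
The function $5x/\rho-x^2/2$ decreases for $x\ge R$, and $R^2-\bar r^2\ge16R/\rho$. By Lemma A.1,
$$\mathbb E_z\big[e^{5|U|/\rho};\,|U|>R\big]\le e^{5R/\rho-(R^2-\bar r^2)/2}\le e^{-3}. \tag{B.9}$$

The support of $U$ within $[-R,R]$ splits into $k+1$ consecutive blocks with alternating labels. The $k$ gaps between them have length at least $2\rho$, so $k\le K$. Let $\lambda_1,\dots,\lambda_k$ be the midpoints of the gaps. Let $\psi(x)=\pm\prod_j(x-\lambda_j)$, with the sign chosen to agree with the labels.

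From a support point in $[-R,R]$, the successive midpoints on either side are at distances at least $\rho,3\rho,5\rho,\dots$. If $i$ of them lie to its left, the product of the distances is at least $\rho^k\,i!\,(k-i)!$. Therefore
$$Y\psi(U)\ge A:=(\rho/2)^kk!\qquad\text{when }|U|\le R.$$
For $|x|>R$, we have $|\psi(x)|\le(2|x|)^k\le Ae^{4|x|/\rho}$.

Let $H(w)=\mathbb E_z[Ye^{wU}]$. For $|w|\le1/R\le1/\rho$, these bounds and (B.9) give
$$\psi(\partial)H(w)=\mathbb E_z[Y\psi(U)e^{wU}]\ge A\big(e^{-1}(1-e^{-3})-e^{-3}\big)\ge A/4,\qquad\mathbb E_ze^{wU}\le3.$$
By (B.8), $|F(z+w)|<2t$ implies $|H(w)|\le6t$. If $k\ge1$, then $A^{1/k}\ge1/2$, and Lemma B.2 gives
$$\mathrm{vol}\{|w|\le1/R:\ |F(z+w)|<2t\}\le CK^2t^{1/K}.$$
This also holds for $k=0$, since the set is then empty unless $t\ge1/24$.

By (B.7) and the Lipschitz property of $r$, the density on this set is at most $Ce^{-\bar r^2/2}$. From $\bar r\ge K\rho-16/\rho$ we get $\bar r^2\ge K^2\rho^2-32K$. So the set has probability at most
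$$CK^2e^{16K}\,t^{1/K}e^{-K^2\rho^2/2}\le CK^2e^{16K}e^{-J}.$$
Finally, $K\le R\le\sqrt{2J}+16$, and $O(J^{3/2})$ such intervals cover $E$. Since $J\ge1/2$, the total is at most $e^{-J+C\sqrt J}$.

**Case 2: general $d$.** Fix $z\in E$, and put $U=(X-z)/\rho$ and $K=\lceil1+r(z)/\rho\rceil$. Splitting at $|X-z|=r(z)+a_d$ and using Lemma A.1 as in (B.9), we get
$$\mathbb E_ze^{a_d|U|}\le2e^{a_d(r(z)+a_d)/\rho}\le e^{N},\qquad N=CK.$$
By (B.8), $|F(z+w/\rho)|\ge e^{-N}|\mathbb E_z[Ye^{\langle w,U\rangle}]|$ for $|w|\le1$. Lemma B.3 shows that $\{|F|<2t\}\cap B(z,1/\rho)$ has volume at most $Ct^{c/K}$.

On this ball,
$$\max(r,\rho)\ge\max(r(z)-1,\rho)\ge\frac{r(z)+\rho}3\ge\frac{K\rho}6.$$
By (B.7), the intersection has probability at most $Ce^{-cK^2\rho^2}t^{c/K}\le Ce^{-cJ}$. The set $E$ is covered by $O(J^{3d/2})$ such balls. Decreasing $c$ absorbs this factor.

For the last assertion of the theorem, the minimum over real $k>0$ in the definition of $J$ is $\frac32(\rho\log\frac1t)^{2/3}$. The minimizer tends to infinity as $t\to0$, so rounding it changes the value by a factor $1+o(1)$. ∎

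### B.3 Proof of Proposition 3.4

For $j=1,\dots,2k$, take the cap of Euclidean radius $1/(2k)$ centered at $(\cos\frac{\pi j}k,\sin\frac{\pi j}k,0,\dots,0)$, and give it the label $(-1)^j$. Distinct centers are at distance at least $2\sin\frac\pi{2k}\ge3/k$. So the classes are at distance at least $2/k$.

Let $\zeta=z_1+iz_2$. The rotation $\zeta\mapsto e^{i\pi/k}\zeta$ exchanges the classes and preserves the noise, so it changes the sign of $F$. Fix the other coordinates and expand the smooth function $F$ at $\zeta=0$. A monomial $\zeta^a\bar\zeta^{a'}$ can occur only if $a-a'\equiv k\pmod{2k}$, which forces $a+a'\ge k$.

Thus $|F|\le C|\zeta|^k$ on the unit ball, with $C$ depending on $d,k,\upsilon$. The density of $Z$ is bounded below on that ball. Hence $M(P,t)\gtrsim t^{2/k}$ for small $t$. ∎

### B.4 Proof of Theorem 3.6

Constants here may depend on $d,\rho,D$. Identity (B.8) remains true with $X$ in place of $X-z$, and its denominator is then at most $e^{D|w|}$. For every $z$, the conditional law of $(X,Y)$ belongs to $\mathcal P_d(\rho,D)$.

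**Noise exponent.** We claim that every unit cube $Q$ satisfies
$$\mathrm{vol}(Q\cap\{|F|<t\})\le Ct^\kappa\qquad\text{for all }t>0. \tag{B.10}$$
We may assume that $t\le1$ and that both classes are present.

For $d=1$, the labels change $k'$ times in $[-D,D]$, where $1\le k'\le k$. The polynomial $\psi$ with roots at the midpoints of the gaps satisfies $Y\psi(X)\ge\rho^{k'}$. Hence $\psi(\partial)\mathbb E_z[Ye^{wX}]\ge\rho^{k'}/e$ for $|w|\le1/D$, and Lemma B.2 applies with $R=D$. For $d\ge2$, apply Lemma B.3 with $U=X/\rho$ and $N=2a_dk$. In both cases we obtain the bound $Ct^\kappa$ on a ball of fixed radius about each $z$, which proves (B.10).

Since $p+q\le Ce^{-(|z|-D)_+^2/2}$, summing over a grid of unit cubes gives $M(P,t)\le Ct^\kappa$. Conversely, $P_k\in\mathcal P_d(\rho,D)$, and (2) gives $M(P_k,t)\ge ct^{1/k}$.

**Upper bound on the excess risk.** We follow the plug-in argument of [1]. The sign of $\hat f_{\rm sq}(z)$ is that of the average of the variables $y_i\phi(z-x_i)/(p+q)(z)$. They are independent and have mean $F(z)$. For $z\in Q$, they are bounded in absolute value by $B_Q=\sup_{z\in Q}e^{2D|z|+D^2/2}$. Hoeffding's inequality gives
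$$\mathbb EL(\hat f_{\rm sq})-L^*(P)\le\sum_Q\sup_Q(p+q)\int_Q|F|\,e^{-nF^2/(2B_Q^2)}\,dz .$$
Split each integral according to the integer part of $\sqrt n|F|/B_Q$. By (B.10), it is at most $C(B_Q/\sqrt n)^{1+\kappa}$. The Gaussian decay of $p+q$ makes the sum at most $Cn^{-(1+\kappa)/2}$.

**Lower bound on the excess risk.** We use Le Cam's two-point method. Let $p,q,F$ and $\bar y=\mathbb EY$ refer to $P_k$. For $0<\delta\le1/2$, define $P_\pm\in\mathcal P_d(\rho,D)$ by
$$\frac{dP_\pm}{dP_k}(x,y)=\frac{1\pm\delta y}{1\pm\delta\bar y},\qquad\text{so that}\qquad p_\pm-q_\pm=\frac{(p+q)(F\pm\delta)}{1\pm\delta\bar y}.$$
On $\{|F|<\delta/2\}$, these two differences have opposite signs and absolute values at least $\delta(p+q)/4$. For any classifier, the two excess risks therefore sum to at least
$$\frac\delta4M(P_k,\delta/2)\ge c\,\delta^{1+1/k}.$$
Also $dP_+/dP_-=1+O(\delta)$, so $\chi^2(P_+,P_-)=O(\delta^2)$. Take $\delta=c'/\sqrt n$ with $c'$ small. The two laws of the sample are then within total variation distance $1/2$. Every learning rule thus has expected excess risk at least $c\,\delta^{1+1/k}/4$ under one of $P_\pm$. ∎

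## C Proofs of Lemmas in the Appendix

### C.1 Proof of Lemma A.1

The comparison with the distance follows from $\|\mu\|\le1$. The first integral equals $\|\mu\|e^{r_\mu^2/2}$, and Jensen's inequality then gives the second bound. Differentiating the definition gives $\nabla(r_\mu^2/2)=z-\int x\,d\mu_z$, whose norm is at most $r_\mu$. So $\sqrt{r_\mu^2+\epsilon}$ is 1-Lipschitz for every $\epsilon>0$. Let $\epsilon\to0$. ∎

### C.2 Proof of Lemma A.2

(i) The Lipschitz property follows from Lemma A.1. Let $U\sim\alpha_z$ and $V\sim\beta_z$ be independent. Differentiation gives
$$\nabla\ell=\mathbb E(U-V),\qquad\nabla^2\ell=\mathrm{Cov}(U)-\mathrm{Cov}(V).$$
Thus $\|\nabla^2\ell\|_{\rm op}\le r_\alpha^2+r_\beta^2=2s^2$. Since $|U-V|\ge2\rho$, the parallelogram identity gives
$$\mathbb E|U+V-2z|^2=2\mathbb E|U-z|^2+2\mathbb E|V-z|^2-\mathbb E|U-V|^2\le4s^2-4\rho^2.$$
Hence $s\ge\rho$. By independence, $U-V$ and $U+V$ have the same covariance. Therefore
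$$|\nabla\ell|^2=\mathbb E|U-V|^2-\mathrm{tr}\,\mathrm{Cov}(U+V)\ge8\rho^2-4s^2.$$

(ii) Let $|z-z_0|\le\epsilon\rho$, and let $U_0\sim\alpha_{z_0}$, $V_0\sim\beta_{z_0}$. Apply the parallelogram identity about $z_0$ to the pairs $(U,V_0)$ and $(U_0,V)$. With Minkowski's inequality and $s(z)\le(1+2\epsilon)\rho$, we obtain
$$\mathbb E|U+V_0-2z_0|^2+\mathbb E|U_0+V-2z_0|^2\le4(s(z)+\epsilon\rho)^2+4s(z_0)^2-8\rho^2\le C\epsilon\rho^2.$$
The means of these two random vectors differ by $\nabla\ell(z)-\nabla\ell(z_0)$, so this difference has norm at most $C\sqrt\epsilon\rho$. Part (i) gives $|\nabla\ell(z_0)|\ge2\rho(1-C\epsilon)$. Take $v$ in the direction of $\nabla\ell(z_0)$ and choose $\epsilon_0$ small. ∎

### C.3 Proof of Lemma A.3

Tile $\mathbb R^d$ by cubes $Q$ of side $2Nu$. Let $Q^+$ be the concentric closed cube of side $2(N+1)u$, and put $w_Q=\mathbb P(X\in Q^+)$. The average of $\sum_Qw_Q$ over translations of the tiling is $(1+1/N)^d$. Fix a translation for which the sum is no larger.

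When $w_Q>0$, let $P_Q$ be the law of $(X,Y)$ given $X\in Q^+$, with associated functions $p_Q,q_Q,F_Q$. Up to translation, $P_Q\in\mathcal P_d(\rho,D)$. For $z\in Q$, put $\vartheta(z)=\mathbb P(X\notin Q^+\mid Z=z)$. Then
$$\int\vartheta\,(p+q)\le\mathbb P(\|\xi\|_\infty>u)\le2de^{-u^2/2}.$$
On $Q$ we have $\min(p,q)\le w_Q\min(p_Q,q_Q)+\vartheta(p+q)$. Integrating and summing over $Q$ gives the first assertion.

On $Q$ we also have $(1-\vartheta)(p+q)=w_Q(p_Q+q_Q)$ and $|F-F_Q|\le2\vartheta$. Distinguishing the cases $\vartheta>\delta t$ and $\vartheta\le\delta t$, we get
$$(p+q)\,\mathbb I\{|F|<t\}\le w_Q(p_Q+q_Q)\,\mathbb I\{|F_Q|<(1+2\delta)t\}+\frac{\vartheta(p+q)}{\delta t}.$$
Integrating and summing gives the second assertion. Cubes with $w_Q=0$ have $\vartheta=1$ and need only the last term in each bound. ∎

### C.4 Proof of Lemma B.1

Call a set a *cell* if it is an affine subspace or a sphere within an affine subspace. Two cells intersect in a cell or not at all. A cell properly contained in a cell of positive dimension has smaller dimension. Call a measure *pure* on a cell $S$ if it is concentrated on $S$ and vanishes on all cells of smaller dimension.

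Every finite atomless measure is a countable sum of measures that are pure on cells of positive dimension. To see this, suppose a measure vanishes on all cells of dimension less than $a$; initially this holds with $a=1$. Distinct cells of dimension $a$ then overlap in null sets, so only countably many have positive mass. Split off the restrictions to these cells and repeat with $a+1$, ending at $a=d$.

We may therefore assume that $\mu$ and $\nu$ are pure on cells $S$ and $S'$ of dimensions $a,a'\ge1$, and that $\mathrm{mid}(\mu,\nu)\ne0$. For each $x$, either $S'\subset S(x,2)$ or $\nu(S(x,2))=0$. By Fubini's theorem, the first alternative holds on a set of positive $\mu$-measure. So $\mu(S(y,2))>0$ for every $y\in S'$, and purity gives $S\subset S(y,2)$.

Thus every pair in $S\times S'$ is at distance 2. Both cells are bounded, hence are spheres. For $x,x'\in S$ and $y,y'\in S'$,
$$2\langle x-x',y-y'\rangle=|x-y'|^2+|x'-y|^2-|x-y|^2-|x'-y'|^2=0.$$
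The affine hulls of $S$ and $S'$ are therefore orthogonal, and $(a+1)+(a'+1)\le d$. The midpoints lie in a smooth image of $S\times S'$, whose dimension is at most $d-2$. ∎

### C.5 Proof of Lemma B.2

Put $H_0=H$ and $H_j=(\partial-\lambda_j)H_{j-1}$. For $0\le j<k$, let $g_j=e^{-\lambda_{j+1}w}H_j$, so that $g_j'=e^{-\lambda_{j+1}w}H_{j+1}$. The function $H_k$ has no zeros on the interval. By Rolle's theorem, $H_j$ has at most $k-j$ zeros, and so $g_j$ has at most $k$ intervals of monotonicity.

Let $\tau_j=\tau(A/\tau)^{j/k}$. Suppose $|H_0(w)|\le\tau_0$. Since $|H_k(w)|\ge\tau_k$, there is $j<k$ with $|H_j(w)|\le\tau_j$ and $|H_{j+1}(w)|\ge\tau_{j+1}$. At such a point, $|g_j|\le e\tau_j$ and $|g_j'|\ge\tau_{j+1}/e$. On one interval of monotonicity, these points have total length at most $2e^2\tau_j/\tau_{j+1}=2e^2(\tau/A)^{1/k}$. Sum over the intervals and over $j$. ∎

### C.6 Proof of Lemma B.3

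We use the minimum modulus theorem [14, Chapter I, Theorem 11]. Let $f$ be holomorphic on $|\zeta|\le2eR$, with $f(0)=1$ and $|f|\le B$, and let $0<\theta\le1$. Then
$$\log|f(\zeta)|\ge-\Big(2+\log\frac{3e}{2\theta}\Big)\log B$$
on $|\zeta|\le R$, outside a family of discs whose radii sum to at most $4\theta R$.

Now suppose that $f$ is entire, $|f(\zeta_0)|\ge e^{-N'}$, and $|f|\le e^{N'}$ on $|\zeta-\zeta_0|\le2eR$. Apply the theorem to $f(\zeta_0+\cdot)/f(\zeta_0)$, with $B=e^{2N'}$ and $\theta$ a large constant multiple of $\tau^{1/(2N')}$. This gives
$$\mathrm{vol}\{x\in\mathbb R:\ |x-\zeta_0|\le R,\ |f(x)|\le\tau\}\le CR\,\tau^{1/(2N')}. \tag{C.1}$$
If the chosen $\theta$ exceeds one, (C.1) is trivial.

*A large value at an imaginary point.* Fix a Schwartz probability density $\mathcal K$ whose Fourier transform has compact support. Rescale it so that $\int|x|\mathcal K\le1/8$, and let $B(0,b_d)$ contain the support of its transform. Set $a_d=2e(b_d+2)+1$.

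Because the classes are at distance at least 2, there is a 1-Lipschitz $g:\mathbb R^d\to[-1,1]$ with $g(U)=Y$. Put
$$\chi(x)=\min\{1,(N+2-|x|)_+\},\qquad g_1=(g\chi)*\mathcal K.$$
The function $g\chi$ is 2-Lipschitz, so $\|g_1-g\chi\|_\infty\le1/4$. Markov's inequality gives $\mathbb P(|U|>N+1)\le e^{-1}$. Therefore
$$\tfrac14\le\mathbb E[Yg_1(U)]=(2\pi)^{-d}\int_{|w|\le b_d}\hat g_1(w)H(iw)\,dw.$$
Since $|\hat g_1|\le\|g\chi\|_1\le CN^d$, there are a unit vector $v$ and $\lambda\in[0,b_d]$ with $|H(i\lambda v)|\ge cN^{-d}\ge e^{-CN}$.

*Transfer to real points.* The function $H$ is entire, and $|H(w)|\le e^N$ whenever $|\mathrm{Re}\,w|\le a_d$. Apply (C.1) to $\zeta\mapsto H(\zeta v)$ with $\zeta_0=i\lambda$, $R=b_d+2$ and $\tau=e^{-C'N}$. For $C'$ large, the exceptional set has length less than 2 and cannot cover $[-1,1]$. So there is a real $w_0$ with $|w_0|\le1$ and $|H(w_0)|\ge e^{-C'N}$.

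Finally, for each unit vector $v'$, apply (C.1) to $\zeta\mapsto H(w_0+\zeta v')$ with $\zeta_0=0$ and $R=2$. Integrating in polar coordinates about $w_0$ proves the lemma. ∎
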